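# Signed Weights, Every Horizon: Exact Learning of Regular Quantized Min-Aggregation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one training set, chosen in advance, lets a polynomial-time learner recover an unknown min-aggregation network exactly. The networks have signed weights, any depth, and one ReLU after each aggregation, with no biases or skip connections. They must be *regular*: every channel is positive on the constant input and has a nonzero edge coefficient. Weights are multiples of $1/D$ of size at most $D$. The training set and running time are polynomial in width, depth and $D$. The learner sees only final outputs, to polynomially many bits, and returns a smallest regular network that agrees with the target on every graph.

For shared weights with unit row sums and $q$ channels, examples of length $2q$ determine every execution length. For these shared networks, exact Bellman–Ford execution on all graphs and at all lengths is decidable in polynomial time and can be tested on one random graph. On a fixed two-node graph, the same question is undecidable. Polynomial dependence on $D$ is unavoidable, and the positivity and row-sum conditions cannot be dropped.

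## 1 Introduction

Can a fixed set of examples teach a graph network with signed weights to execute an algorithm on every graph and for any number of steps? Can a learner find that network efficiently without knowing the algorithm? We answer both questions for regular, bias-free min-aggregation networks with quantized weights.

Anonymous (2027) shows that $K+2$ examples identify $K$ steps of Bellman–Ford (BF) among networks with nonnegative weights. That argument uses monotonicity, and its Appendix D shows that one negative weight defeats the two-node test. Signed weights cause two difficulties. Channels can cancel, so a wrong computation may be invisible on most inputs. Shared networks can also simulate Turing machines, so the first error on a given graph may come after an uncomputable delay.

We overcome both by using the feature that makes vector aggregation hard to analyze: different channels may choose different neighbors. We build a random graph on which inequivalent channels choose different neighbors at every layer. Each channel then occupies its own nodes, and the edges between those nodes expose its weights. This gives three results for regular networks.

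1. **Certifying all graphs and all lengths.** Two networks agree on every graph exactly when they agree after equivalent channels are merged. For rational weights, this is a polynomial-time test. For shared networks with unit row sums, agreement at one length linear in the width implies agreement at every length (Section 3).
2. **Teaching without a regularizer.** With quantized weights, one random example distinguishes any two inequivalent networks with high probability. In the shared class, $O(q^2\log 2D)$ fixed examples distinguish all such pairs (Sections 4–5).
3. **Learning an unknown algorithm.** A larger fixed set, still of polynomial size, allows exact recovery of every quantized target in polynomial time. No intermediate states, adaptive queries or general-position assumptions are used (Section 6).

Lemmas 4 and 5 underlie all three results. Section 2 reviews earlier work, and Section 7 shows what fails when assumptions are removed. Our graphs are designed and large, and the learner is not gradient descent.

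## 2 Related Work

**Teaching Bellman–Ford and other dynamic programs.** Nerem et al. (2026) and Wittig et al. (2026) allow signed weights and obtain BF from a nearly optimal regularized loss. They do not prove that this loss can be minimized efficiently. Anonymous (2027) removes the regularizer for nonnegative networks and also bounds the error of approximate fits with real weights, which we do not. Numeroso (2026) reads exact dynamic programs from the weights of accurate nonnegative networks. Both use graphs on which channels choose different routes, an idea present in Wittig et al. (2026). Qharabagh et al. (2026) obtain exact execution at infinite width by supervising local instructions. Here the weights are signed, the target is unknown, and only its outputs are observed.

**Learning networks from queries.** Polynomial-time guarantees are known for one hidden layer (Chen et al., 2021) and for some depth-three networks in general position (Daniely & Granot, 2023). Methods for deeper ReLU networks rely on genericity or heuristic steps (Rolnick & Kording, 2020; Carlini et al., 2020). Worst-case query learning is cryptographically hard at constant depth (Chen et al., 2022). Our guarantee covers every regular quantized target at any depth, because choosing the graph gives access to individual channels. Recovering weights from input derivatives goes back to Milli et al. (2019).

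**Equivalence and execution length.** Our channel classes are weighted bisimulation classes (Larsen & Skou, 1991; Buchholz, 2008). It is known that merging such units preserves a network's function (Prabhakar, 2022). We prove the converse for regular min-aggregation: merging explains every identity between two networks. Chen et al. (2025) relate computable length-generalization bounds to decidable equivalence. Anonymous (2027) gives a quadratic length bound for nonnegative networks against BF, without a row-sum condition.

**Tools.** We use random linear hashing (Schwartz, 1980), nearest-point selection by a parabola (Edelsbrunner & Seidel, 1986), and the isolation lemma (Mulmuley et al., 1987). Large initial values make information travel one way through an undirected graph, as in the teaching paths of Nerem et al. (2026) and Anonymous (2027).

## 3 Exact Agreement on Every Graph

Graphs are finite and undirected, with node values $h_v\in\mathbb R^n_{\ge0}$, weights $w_{uv}\ge0$, and a zero-weight loop at each node. An *example* is a graph with one marked node. A depth-$K$ network computes

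$$z_v^0=h_v,\qquad z_v^t=\mathrm{ReLU}\Big(\min_{u\in N(v)}\big(S_tz_u^{t-1}+c_tw_{uv}\big)\Big),\qquad F(G,v)=\mu z_v^K. \tag{1}$$

The minimum is coordinatewise. The matrices $S_t$, columns $c_t$ and row $\mu$ may have entries of either sign. Two networks are *equivalent* if they agree on every example.

Define the *gains* by $g^0=\mathbf 1$ and $g^t=S_tg^{t-1}$. A network is **regular** if

$$g_i^t>0\quad\text{and}\quad c_{t,i}\ne0\qquad\text{for all }t\ge1\text{ and all }i. \tag{2}$$

The first condition says that every channel is positive on an isolated node with value $\mathbf 1$. On other inputs the ReLUs may switch off. The networks of Anonymous (2027) have the form (1), with $S_1=A_1$, $S_t=A_tB_{t-1}$ and $\mu=B_K$. After inactive channels are deleted, they are regular whenever their edge coefficients are positive.

**Channel classes.** Dividing each channel by its gain gives an equivalent network with parameters

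$$\tilde S_t(i,j)=S_t(i,j)\,g_j^{t-1}/g_i^t,\qquad \tilde c_{t,i}=c_{t,i}/g_i^t,\qquad \tilde\mu_i=\mu_ig_i^K.$$

Every row of $\tilde S_t$ sums to one. A set used as an argument means summation over that set, as in $\tilde S_t(i,C)$ and $\tilde\mu(C)$.

The level-0 classes are the single input coordinates. At level $t\ge1$, put $i\sim_tj$ when

$$\tilde c_{t,i}=\tilde c_{t,j}\quad\text{and}\quad \tilde S_t(i,C)=\tilde S_t(j,C)\ \text{ for every level-}(t-1)\text{ class }C. \tag{3}$$

For a level-$t$ class $C$, write $\tilde c_C$ and $\tilde S_{C,C'}$ for the common values of $\tilde c_{t,i}$ and $\tilde S_t(i,C')$ over $i\in C$.

To compare two networks, run them side by side on the same input with readout $\nu=(\mu,-\mu')$. We call this their *difference network*.

**Theorem 1 (Equivalence).** *Consider two regular depth-$K$ networks with real weights, whose difference network has widths at most $Q$. They are equivalent if and only if $\tilde\nu(C)=0$ for every level-$K$ class $C$. Otherwise they differ on a graph with at most $QK+1$ nodes. For rational weights, equivalence is decidable in polynomial time.*

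Sufficiency holds because normalized channels in one class carry the same value. Necessity requires a graph on which distinct classes cannot cancel. Section 4 constructs it, and Appendix B completes the proof.

### 3.1 One length certifies all lengths

A **shared network** has scalar input and parameters $(S,c,\mu)$ with $S\mathbf 1=\mathbf 1$. It starts from $z_v^0=h_v\mathbf 1$ and uses $S,c$ at every step. Its output $F_K$ is that of (1) with $S_1=\mathbf 1$, $S_t=S$ for $t\ge2$, and $c_t=c$. All gains equal one, so regularity only requires nonzero edge coefficients. BF is the one-channel network $S=c=\mu=1$, whose output we denote by $\Gamma^K$.

**Theorem 2 (A linear horizon).** *Suppose two regular shared networks with real weights, and with $q$ and $q'$ channels, agree on every example at one length $K\ge q+q'-1$. Then they agree at every length. In particular, exact BF execution at length $q$ implies exact execution at all lengths, and no smaller length suffices in general.*

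For rational weights, Theorems 1 and 2 decide all-length equivalence in polynomial time. Restricting the question to one graph makes it harder.

**Proposition 3 (One graph is undecidable).** *Let $G$ have two nodes with values $0$ and $1$, joined by an edge of weight one, and mark the second node. No algorithm decides whether a regular shared network with rational weights agrees with BF on this example at every length.*

This is the graph that determines the worst underestimate of a nonnegative network in Anonymous (2027). With signed weights it can host an arbitrary computation (Appendix D.1). However, a network that eventually fails on it must fail on some graph by length $q$.

## 4 A Graph That Separates Channels

We first give each channel a short random description. We then build a graph in which that description determines the channel's chosen neighbor.

A *position* is a pair $p=(s,\theta)\in\{\pm1\}\times\mathbb R$. Fix an integer $R$. Let $\varphi_0\in\{1,\dots,R\}^n$, and let $\varphi_1,\dots,\varphi_K$ map positions to $\{1,\dots,R\}$. All values are independent and uniform, and only finitely many are used. Define

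$$d^0=\varphi_0,\qquad p_i^t=\Big(\operatorname{sign}c_{t,i},\ \frac{(S_td^{t-1})_i}{|c_{t,i}|}\Big),\qquad d_i^t=c_{t,i}\,\varphi_t(p_i^t). \tag{4}$$

**Lemma 4 (Separation).** *In a regular network with widths at most $q$, channels in one class have the same position. With probability at least $1-Kq^2/R$, distinct classes at each level have distinct positions. This event does not depend on $\varphi_K$.*

**The routing graph.** Choose finite position sets $P_0,\dots,P_{K-1}$, and put $P_K=\{(1,1)\}$. Let $T\ge R$ bound $|\theta|$ on these sets. Let $\gamma\in(0,1]$ be a lower bound on the gaps between distinct values of $\theta$, and put $\eta=\gamma^2/(8T^2)$.

Layer $t$ has one node $(t,p)$ for each $p\in P_t$. For all $p=(s,\theta)\in P_t$ and $p'=(s',\theta')\in P_{t-1}$, join $(t,p)$ to $(t-1,p')$ with weight

$$w=2-s'+\tfrac12s'\eta^t\theta'^2-\eta^{t+1}\theta\,\varphi_t(p'). \tag{5}$$

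Node $(0,p)$ has value $M\mathbf 1-\eta\theta\varphi_0$. Every other node has value $3M\mathbf 1$. The single node in layer $K$ is marked and called the *root*.

**Lemma 5 (Routing).** *Suppose a regular network has $p_i^t\in P_{t-1}$ for all $t,i$, and $M$ is sufficiently large. At time $t$, at every node of layer $t$, channel $i$ selects the neighbor $(t-1,p_i^t)$. For $p=(s,\theta)$,*

$$z^t_{(t,p)}=Mg^t+b^t-\eta^{t+1}\theta\,d^t, \tag{6}$$

*where $b^t$ depends on neither $p$ nor $\varphi_t$.*

By (6), the states of a layer lie on a line. The quadratic term in (5) makes each channel of the next layer choose one point on that line. The last term is too small to change this choice, and it creates a new line in direction $d^t$ (Appendix A).

## 5 Finite Teaching with Signed Weights

So far the graph depends on the network through the sets $P_t$. Quantization removes this dependence. For an integer $D\ge1$, let

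$$\mathbb G_D=\{k/D:\ k\in\mathbb Z,\ |k|\le D^2\}.$$

Let $\mathcal F(q,K,D)$ contain the regular depth-$K$ networks with a fixed input dimension $n\le q$, widths at most $q$, and entries in $\mathbb G_D$. Let $\mathcal S(q,D)$ contain the regular shared networks with at most $q$ channels and entries in $\mathbb G_D$.

In these classes, $(S_td^{t-1})_i$ is a multiple of $D^{-2}$ of size at most $qD^2R$. Hence the second coordinate of every position lies in

$$\Theta=\{a/(Db):\ a,b\in\mathbb Z,\ |a|\le qD^4R,\ 1\le b\le D^2\}.$$

This set has at most $3qD^6R$ elements. The same set serves every layer, because (4) hashes each position to a small integer before the next layer uses it. The **grid graph** is the routing graph with

$$P_t=\{\pm1\}\times\Theta\ \ (t<K),\qquad T=qD^3R,\qquad \gamma=D^{-5},\qquad M=2(5qD^2)^K. \tag{7}$$

Lemma 5 holds on this graph for every network in $\mathcal F(q,K,D)$ (Appendix A.2).

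**Theorem 6 (One random example).** *For $0<\delta<1$, one can sample, in time polynomial in $q,K,D,1/\delta$, an example with $O(K^2q^3D^6/\delta)$ nodes and the following property. For any two fixed inequivalent networks in $\mathcal F(q,K,D)$, their outputs differ by at least*

$$\tau=(2qKD/\delta)^{-O(K)}$$

*with probability at least $1-\delta$.*

Take $K=q$ and compare a network in $\mathcal S(q,D)$ with BF. By Theorem 2, an error on any graph at any length is then detected on this one example with probability at least $1-\delta$.

**Corollary 7 (Universal teaching sets).** *There are $O(Kq^2\log 2D)$ fixed examples of polynomial size that distinguish all inequivalent pairs in $\mathcal F(q,K,D)$. There are $O(q^2\log2D)$ such examples of length $2q$ that distinguish all pairs in $\mathcal S(q,D)$ that differ at some length.*

Any network in the class that fits these examples therefore computes the target exactly, however it was found. The next section shows how to find such a network efficiently.

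## 6 Learning an Unknown Algorithm

**Theorem 8 (Exact learning from a fixed training set).** *Given $n,q,K,D$ and $0<\delta<1$, one can sample a set of examples in time polynomial in $q,K,D,\log(1/\delta)$. There is a deterministic polynomial-time learner for which the following holds with probability at least $1-\delta$, simultaneously for all targets in the stated class.*

*(a) From the labels of a target in $\mathcal F(q,K,D)$, the learner returns an equivalent regular network with rational weights. No equivalent regular depth-$K$ network is narrower in any layer.*

*(b) For $n=1$ and $K=2q$, from the labels of a target in $\mathcal S(q,D)$, the learner returns a regular shared network that agrees with it on every graph at every length. No such regular shared network has fewer channels.*

*Both statements allow arbitrary label errors below a threshold $(2qKD)^{-O(K)}$.*

**Derivatives reveal weights.** On the grid graph, inequivalent channels occupy different nodes. An edge derivative therefore measures one entry of the network, multiplied by the influence of the upper node on the output. With signed weights, that influence may cancel even when the channel matters.

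To prevent this, we attach a counter to each node. Draw further independent uniform maps $\psi_t$ from positions to $\{1,\dots,R\}$. Replace each non-root node by copies $(t,p,\kappa)$ with $\kappa\in\mathbb Z_{KR+1}$, and give the root counter zero. For each $p'$, join $(t,p,\kappa)$ to $(t-1,p',\kappa+\psi_t(p'))$. Copies keep their original values and edge weights.

A *block* consists of this graph and its single-entry perturbations. Each perturbation increases one non-loop weight or one layer-0 coordinate by

$$\varepsilon=\frac{\eta^K\gamma^2}{16D^2(qD)^K}.$$

The labels of a block give the exact derivatives of $F$ with respect to these entries.

Assume the separation event of Lemma 4. A node $u$ in layer $t-1$ then *carries* the level-$t$ class $C(u)$ with its position, if there is one. Consider a descending path from the root whose later nodes carry $C_K,\dots,C_t$. Give it the weight

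$$\tilde\mu(C_K)\,\tilde S_{C_K,C_{K-1}}\cdots\tilde S_{C_{t+1},C_t}. \tag{8}$$

A path through a non-root node that carries no class has weight zero. Let $\lambda(u)$ be the total weight of the paths ending at $u$. Let $f(u,u')$ be the total weight of those ending with the edge from $u$ down to $u'$. A class is *relevant* if a path of nonzero weight ends at a node carrying it.

**Lemma 9 (Derivatives and flows).** *On the separation event,*

$$\frac{\partial F}{\partial w_{uu'}}=f(u,u')\,\tilde c_{C(u')},\qquad \frac{\partial F}{\partial h_{u,k}}=\lambda(u)\,\tilde S_{C(u),\{k\}}\quad(u\text{ in layer }0), \tag{9}$$

$$f(\mathrm{root},u')=\tilde\mu(C(u')),\qquad f(u,u')=\lambda(u)\,\tilde S_{C(u),C(u')}\quad(u\ne\mathrm{root}). \tag{10}$$

*Terms that refer to a missing class are zero. With probability at least $1-q^2K^2/R$ over $\psi$, every relevant class is carried by a node with $\lambda\ne0$.*

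**The learner.** Rows of $\tilde S$ sum to one, so flow is conserved at internal nodes. The learner uses this to work upward.

1. In layer 0, compute $\lambda(u)=\sum_k\partial F/\partial h_{u,k}$.
2. Given $\lambda$ on layer $t-1$, keep the positions with a copy $u'$ satisfying $\lambda(u')\ne0$. Each is one level-$t$ channel, with edge coefficient $\lambda(u')^{-1}\sum_u\partial F/\partial w_{uu'}$, summed over the neighbors $u$ in layer $t$.
3. Divide the edge derivatives by these coefficients to obtain $f$ on edges entering kept positions. Put $f=0$ on the other edges between these layers. Sum the outgoing flows to obtain $\lambda$ on layer $t$, and repeat until $t=K$.
4. Read $\tilde\mu$ from the root flows. Read each row of $\tilde S$ from (9) or (10), at a copy with $\lambda\ne0$.

Independent blocks and a majority vote make the set work for all targets at once. For shared targets, a final step identifies channels recovered at different depths (Appendix C).

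## 7 Which Assumptions Are Needed

**Proposition 10 (Limits).**

*(a) Quantization. For $D\ge2$, any examples, at any lengths, that distinguish BF from every inequivalent network in $\mathcal S(4,D)$ have total size at least $\lfloor(D^2-1)/2\rfloor$. Total size is the sum of their node counts. With real weights, no finite set suffices.*

*(b) Positive gains. For $r\ge2$, there are $2^r$ inequivalent depth-two networks of width $r+1$, with entries in $\mathbb G_{2r}$, that are regular except for one negative gain. Distinguishing them requires $2^r-1$ examples, whatever their size.*

*(c) Row sums. Without $S\mathbf 1=\mathbf 1$, a $q$-channel network with shared entries in $\{0,\pm1\}$ and $c=\mathbf 1$ can equal BF on all graphs through length $2^{\Omega(q^{1/3})}$ and then fail.*

Part (a) rules out a bound polynomial in $\log D$. Our running time is polynomial in width and depth when the weights have logarithmically many bits. We do not know whether the condition $c_{t,i}\ne0$ can be removed.

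## 8 Conclusion

Regular quantized min-aggregation networks can be learned exactly, in polynomial time, from examples chosen before the target. With shared weights and unit row sums, the guarantee covers every execution length, even though behavior on one graph is undecidable. The training graphs are too large and too precise for practical use. It remains open whether natural graph distributions can separate channels in the same way, and whether the results extend to biases or skip connections.

## A Proofs for the Routing Graph

### A.1 Proof of Lemma 4

Put $\tilde d_j^t=d_j^t/g_j^t$. Then $\tilde d^0=\varphi_0$ and $\tilde d_j^t=\tilde c_{t,j}\varphi_t(p_j^t)$. The second coordinate of $p_i^t$ is

$$\theta_i=(\tilde S_t\tilde d^{t-1})_i/|\tilde c_{t,i}|.$$

By induction and (3), both $p^t$ and $\tilde d^t$ are constant on classes.

Now condition on $\varphi_0,\dots,\varphi_{t-2}$, and suppose classes are separated through level $t-1$. On each level-$(t-1)$ class $C$, the vector $\tilde d^{t-1}$ has value $a_CX_C$. Here $a_C\ne0$ is fixed, and the $X_C$ are independent and uniform on $\{1,\dots,R\}$. This also holds for $t=1$, with $a_C=1$.

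Let $i\not\sim_tj$. If their edge coefficients have different signs, their positions differ. Otherwise,

$$\theta_i-\theta_j=\sum_C\Big(\frac{\tilde S_t(i,C)}{|\tilde c_{t,i}|}-\frac{\tilde S_t(j,C)}{|\tilde c_{t,j}|}\Big)a_CX_C.$$

Suppose every bracket vanished. Summing the brackets and using unit row sums would give $\tilde c_{t,i}=\tilde c_{t,j}$, and then $i\sim_tj$. So some coefficient is nonzero, and the sum vanishes with probability at most $1/R$. A union bound over pairs and levels finishes the proof. No position depends on $\varphi_K$. ∎

### A.2 One-way propagation

Consider any graph with layers $0,\dots,K$ whose non-loop edges join consecutive layers and have weights in $[0,4]$. Assume every node outside layer 0 has a neighbor in the layer below. Give layer 0 the values $M\mathbf 1+x_u$ with $\|x_u\|_\infty\le1$, and give all other nodes the value $3M\mathbf 1$. Define the *sweep* by $y_u=x_u$ on layer 0 and

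$$y_v=\min_{u\in N(v)\text{ in layer }t-1}(S_ty_u+c_tw_{uv})\qquad(v\text{ in layer }t).$$

**Lemma 11 (Sweep).** *Let $q$ bound $n$ and all widths, let $D\ge1$ bound all entries in absolute value, and put $E_t=(5qD)^t$. If $Mg_i^t\ge2E_t$ for all $0\le t\le K$ and all $i$, then $z_v^t=Mg^t+y_v$ for every $v$ in layer $t$.*

*Proof.* We prove two further claims by the same induction:

- $\|y_v\|_\infty\le E_t$ on layer $t$.
- $\|z_v^t-3Mg^t\|_\infty\le E_t$ on all higher layers.

All claims hold at $t=0$. For the inductive step, note that $qDE_{t-1}+4D\le E_t$. At time $t$, a message from layer $t-1$ is therefore within $E_t$ of $Mg^t$. A message from a higher layer is within $E_t$ of $3Mg^t$.

Since $Mg_i^t\ge2E_t$, all these messages are positive, and those of the first kind are smaller in every channel. Thus the ReLU has no effect on layers $t$ and above. Nodes in layer $t$ take their minima from layer $t-1$, and higher nodes receive only messages of the second kind. ∎

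For a regular network, the hypothesis holds when $M$ is large. For a network in $\mathcal F(q,K,D)$, each $g_i^t$ is a positive multiple of $D^{-t}$, so the value of $M$ in (7) suffices. The other choices in (7) are valid because elements of $\Theta$ have size at most $qD^3R$, and distinct elements differ by at least $1/(Dbb')\ge D^{-5}$.

### A.3 Proof of Lemma 5

Since $\eta T^2\le1/8$, the weights (5) lie in $[1/2,7/2]$ and the layer-0 offsets have size at most $1/8$. By Lemma 11, it suffices to prove $y_{(t,p)}=b^t-\eta^{t+1}\theta d^t$. This holds at $t=0$ with $b^0=0$.

Fix a channel $i$ at level $t$, and write $c=c_{t,i}$ and $p_i^t=(s_i,\theta_i)$. By (4), $(S_td^{t-1})_i=|c|\theta_i$. The sweep message from $(t-1,p')$ to $(t,p)$ is therefore

$$(S_tb^{t-1})_i+2c+|c|\,\Phi(p'),$$

where

$$\Phi(p')=-s_is'+\eta^t\big(\tfrac12s_is'\theta'^2-\theta'\theta_i\big)-s_i\eta^{t+1}\theta\varphi_t(p').$$

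The last two terms have total size at most $\frac32\eta T^2+\eta^2T^2<\frac12$. Hence $\Phi(p')-\Phi(p_i^t)>1$ when $s'\ne s_i$.

When $s'=s_i$, the middle term equals $\frac12\eta^t\big((\theta'-\theta_i)^2-\theta_i^2\big)$. If also $\theta'\ne\theta_i$, then

$$\Phi(p')-\Phi(p_i^t)\ge\tfrac12\eta^t\gamma^2-2\eta^{t+1}T^2=\tfrac14\eta^t\gamma^2.$$

Thus $p_i^t$ is the unique minimizer, and it wins by at least

$$|c_{t,i}|\,\eta^t\gamma^2/4. \tag{11}$$

Its message is $b_i^t-\eta^{t+1}\theta d_i^t$, where

$$b_i^t=(S_tb^{t-1})_i+2c-|c|-\tfrac12|c|\eta^t\theta_i^2.$$

This depends on neither $p$ nor $\varphi_t$. ∎

## B Proofs for Certification and Teaching

### B.1 Proof of Theorem 1

Minimum and ReLU commute with positive scaling. By induction and (3), $z^t_{v,i}/g_i^t$ depends only on the class of $i$, on every graph. If $\tilde\nu(C)=0$ for all level-$K$ classes, the difference network therefore outputs zero.

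Conversely, suppose $\tilde\nu(C_0)\ne0$. Take $R>KQ^2$ and use Lemma 4 to fix $\varphi_0,\dots,\varphi_{K-1}$ that separate the classes. Let $P_{t-1}$ be the set of positions at level $t$. The routing graph has at most $QK+1$ nodes. Writing $p_C$ for the position of $C$, equation (6) gives at the root

$$F-F'=\nu(Mg^K+b^K)-\eta^{K+1}\sum_C\tilde\nu(C)\,\tilde c_C\,\varphi_K(p_C). \tag{12}$$

The first term does not depend on $\varphi_K$, and the positions $p_C$ are distinct. Changing $\varphi_K(p_{C_0})$ from 1 to 2 changes (12). One of these two graphs distinguishes the networks.

For rational weights, the gains have polynomial bit length. The classes can then be computed level by level from (3) in polynomial time. ∎

### B.2 Proof of Theorem 2

The difference network is shared and has $Q=q+q'$ channels. Regard $\sim_0$ as the partition of these channels into one class. Since rows sum to one, (3) obtains every $\sim_t$ from $\sim_{t-1}$ by the same rule.

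This rule preserves refinement, and $\sim_1$ refines $\sim_0$. Thus each partition refines the previous one. Once two consecutive partitions agree, all later ones agree. There are at most $Q-1$ strict refinements, so $\sim_{Q-1}$ is the final partition.

By Theorem 1, agreement at a length $K\ge Q-1$ gives $\nu(C)=0$ on every final class. A class at any level is a union of final classes. Theorem 1 then gives agreement at every length.

For sharpness, let $q\ge2$. Channel $i<q$ reads channel $i+1$, and channel $q$ reads itself. Take $c=(1,\dots,1,2)$ and read out channel 1. This network equals BF at lengths below $q$. Now take a $q$-edge path with first weight one and other weights zero. Give its first node value zero and all other nodes value three. At the last node, $F_q=2$ and $\Gamma^q=1$. ∎

### B.3 Proofs of Theorem 6 and Corollary 7

Use the grid graph with $2q$ in place of $q$ and $R=\lceil(4Kq^2+1)/\delta\rceil$. It has the stated size, and its numbers have polynomial bit length. Separation for the difference network fails with probability at most $4Kq^2/R$.

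Condition on $\varphi_0,\dots,\varphi_{K-1}$ for which separation holds. By Theorem 1, some class $C_0$ has

$$\tilde\nu(C_0)\tilde c_{C_0}=\sum_{i\in C_0}\nu_ic_{K,i}\ne0.$$

This number is a multiple of $D^{-2}$. Fix all other values of $\varphi_K$. Then (12) is affine in $\varphi_K(p_{C_0})$, with slope at least $\eta^{K+1}/D^2$ in absolute value. At most one of its $R$ values has size below $\tau=\eta^{K+1}/(2D^2)$. The total failure probability is at most $\delta$.

For the corollary, counting widths and entries gives

$$|\mathcal F(q,K,D)|\le(3D^2)^{4Kq^2},\qquad|\mathcal S(q,D)|\le(3D^2)^{4q^2}. \tag{13}$$

Draw $m$ independent examples with $\delta=1/2$. A fixed inequivalent pair agrees on all of them with probability at most $2^{-m}$. A union bound over pairs gives the stated sizes. In the shared case, use $K=2q$ and Theorem 2. ∎

## C Proofs for Exact Learning

### C.1 Proof of Lemma 9

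**Exact derivatives.** Each node outside layer 0 has one lower neighbor for each position, with the original edge weight. Its sweep value is therefore independent of its counter, and Lemma 5 still applies. By (11), every minimum has margin at least $\eta^K\gamma^2/(4D)$.

A minimum is 1-Lipschitz in its arguments. Changing one entry by at most $\varepsilon$ therefore changes every sweep message by at most $\varepsilon D(qD)^K$. This is a quarter of the margin bound. Lemma 11 still applies, and no minimizer changes. Hence $F$ is affine along the perturbation, and the difference quotient equals the derivative.

**The identities.** Freeze the minimizers and expand the normalized sweep. A channel sequence $i_K,\dots,i_t$ follows the descending path with positions $p^K_{i_K},\dots,p^t_{i_t}$. It contributes

$$\tilde\mu_{i_K}\tilde S_K(i_K,i_{K-1})\cdots\tilde S_{t+1}(i_{t+1},i_t)\,\tilde c_{t,i_t}$$

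to the coefficient of that path's last edge.

By separation, the sequences following a given path are exactly those with $i_r\in C_r$ for each $r$. Sum first over $i_t$, then over $i_{t+1}$, and so on. By (3), each partial sum is constant on the next class. The total is (8) times $\tilde c_{C_t}$. Summing over paths proves the first identity in (9). Ending the sequences with an input coordinate proves the second. Equation (10) follows by removing the last factor of (8).

**Nonzero flow.** The isolation lemma (Mulmuley et al., 1987) states the following. Give the elements of an $N$-element set independent uniform scores in $\{1,\dots,R\}$. In any fixed nonempty family of subsets, the member with least total score is unique with probability at least $1-N/R$.

Fix $\varphi$ with separation. Take as elements the at most $qK$ classes at levels $1,\dots,K$, and give a level-$r$ class $C$ the score $\psi_r(p_C)$. These scores are independent by separation.

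For a relevant level-$t$ class $C$, consider the sequences $C_K,\dots,C_t=C$ for which (8) is nonzero. Each determines one descending path. The final counter of that path is the total score, which is at most $KR$ and so does not wrap around. If the least score is unique, exactly one path of nonzero weight reaches the corresponding copy. That copy has $\lambda\ne0$. A union bound over at most $qK$ classes proves the claim. ∎

### C.2 Proof of Theorem 8(a)

**One block.** Take $R=8q^2K^2$. Call a block *good* for a target if the events in Lemmas 4 and 9 both hold. This has probability at least $3/4$.

On a good block, step 1 is correct by (9) and unit row sums. Suppose $\lambda$ is correct on layer $t-1$. The kept positions are exactly those of relevant classes. Since $\lambda(u')=\sum_uf(u,u')$, step 2 returns $\tilde c_{C(u')}$, which is nonzero.

Step 3 then recovers $f$ on edges entering kept positions. Every path ending at another position has weight zero, so $f=0$ is correct there. Summing (10) over $u'$ gives $\lambda(u)$ for each non-root node $u$ in layer $t$. Induction and step 4 recover $\tilde\mu$, $\tilde c$ and $\tilde S$ on all relevant classes.

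Merging each class preserves the target's function, as in B.1. The readout and the relevant classes give zero weight to irrelevant classes, so deleting those also preserves it. The recovered network is therefore equivalent to the target. Its rows sum to one and its edge coefficients are nonzero, so it is regular. If no class is relevant, the learner returns the empty network, with output zero.

In the original parameters, every derivative is a sum of products of at most $K+1$ grid entries. It is thus a multiple of $D^{-K-1}$. The same holds for each flow, after expanding its final gain. These numbers and their ratios have polynomial bit length, so the learner runs in polynomial time. If all label errors are smaller than $\varepsilon D^{-K-1}/4$, rounding the difference quotients recovers the derivatives exactly.

**Minimality.** Form the difference of the target and any equivalent regular network. By induction, its classes restrict to the target's own classes.

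A relevant target class at level $K$ has nonzero readout weight. By Theorem 1, its class in the difference network contains a channel of the other network. Next, suppose a class $C$ contains such a channel and $\tilde S_{C,C'}\ne0$, where $C'$ has level at least one. That channel gives nonzero weight to $C'$, so $C'$ also contains a channel of the other network. Thus the other network has at least one channel for each relevant class.

**All targets at once.** Draw $m=\lceil8\ln(N/\delta)\rceil$ independent blocks, where $N$ is the first bound in (13). By Hoeffding's inequality, for a fixed target, the probability that at most half are good is at most $e^{-m/8}$. With probability at least $1-\delta$, every target therefore has a majority of good blocks.

Run the learner on each block with the time limit of a good run. Discard runs that do not return a regular network. Group the outputs by equivalence using Theorem 1, and return one of least total width in the majority group. This group contains the output of a good block, so the returned network is equivalent to the target and minimal in each layer. ∎

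### C.3 Proof of Theorem 8(b)

Take $K=2q$ and consider a good block. By B.2, $\sim_t$ is the final partition for $t\ge q$. Merging final classes gives a shared network $(\bar S,\bar c,\bar\mu)$ that agrees with the target at every length. Only classes reachable from the support of $\bar\mu$ through nonzero entries of $\bar S$ are needed.

For $t\ge q$, a class is relevant at level $t$ exactly when such a walk reaches it in $K-t$ steps. A shortest walk has at most $q-1$ steps. Every needed class is therefore recovered at some level $t\ge q+1$. Its recovered row is its row of $\bar S$, expressed through channels at level $t-1\ge q$. Level $K$ also gives $\bar\mu$.

It remains to recognize the same class at different levels. Give the input and all recovered channels the same 0-color. For $r\ge1$, define the $r$-color of a channel at level at least $r$ to consist of its edge coefficient and the total weight it gives to each $(r-1)$-color. Renaming colors by integers after each round makes this a polynomial-time computation.

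We claim that channels at levels at least $r$ have equal $r$-colors exactly when their classes lie in the same $\sim_r$ class. This is clear for $r=0$. For the inductive step, let $t\ge r$. The partition $\sim_{t-1}$ refines $\sim_{r-1}$, and omitted classes receive zero weight. The color totals of a level-$t$ channel are therefore its weights on the $\sim_{r-1}$ classes. Equation (3) proves the claim.

The $q$-colors thus identify the final classes across all levels $t\ge q$. This recovers the reachable part of $(\bar S,\bar c,\bar\mu)$. The minimality argument of C.2 applies to the final partition of the difference network. The majority vote is unchanged, with Theorems 1 and 2 supplying the equivalence test. ∎

## D Proofs of the Limits

### D.1 Proof of Proposition 3

Let $\mathrm{sat}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. The Turing-machine simulation of Siegelmann and Sontag (1995) makes the following problem undecidable. Given rational $W,b$ and rational $x(0)\in[0,1]^r$, decide whether the sequence

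$$x(t+1)=\mathrm{sat}(Wx(t)+b)$$

has $x_1(t)=0$ for all $t$.

On the two-node graph, write the state of the marked node as $\mathbf 1-e^t$, with $e^0=0$. Suppose $0<c\le\mathbf 1$ and $Se^t\le\mathbf 1$ at all times. Then the other node stays at zero, and

$$e^{t+1}=\max(Se^t,\mathbf 1-c).$$

Choose a rational $0<\epsilon\le1/2$ with $\epsilon(\|W\|_\infty+\|b\|_\infty+1)\le1$. Introduce three channels:

- A ground channel reads itself and has $c=1$. Its deviation $e$ is always zero, so its coefficient can make any other row sum to one.
- Channel $\alpha$ reads itself and has $c=1-\epsilon$. Thus $e_\alpha^t=\epsilon$ for $t\ge1$.
- Channel $\beta$ reads $\alpha$ and has $c=1$. Thus $e_\beta^1=0$, and $e_\beta^t=\epsilon$ for $t\ge2$.

Add two groups of $r$ channels with $c=1$ and deviations $e_+,e_-$. Put $X^t=e_+^t-e_-^t+x(0)(e_\alpha^t-e_\beta^t)$, and choose their rows so that

$$e_+^{t+1}=\mathrm{ReLU}(WX^t+be_\alpha^t),\qquad e_-^{t+1}=\mathrm{ReLU}\big(WX^t+(b-\mathbf 1)e_\alpha^t\big).$$

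Induction gives $X^t=\epsilon x(t-1)$ for $t\ge1$. It also gives $Se^t\le\mathbf 1$, by the choice of $\epsilon$.

Using the ground channel, choose $\mu$ with $\mu\mathbf 1=1$ and $\mu e^t=X_1^t$. Then $F_t=1-\epsilon x_1(t-1)$, while $\Gamma^t=1$. Agreement at all lengths is exactly the undecidable condition above. ∎

### D.2 Proof of Proposition 10

**(a)** For each even $k$ with $2\le k\le D^2-1$, take

$$S=I,\qquad\mu=(1,1,-2,1),\qquad c=\big(1,\tfrac{k-1}D,\tfrac kD,\tfrac{k+1}D\big).$$

A channel with edge coefficient $a>0$ computes

$$H(a)=\min_u\big(h_u+a\,\ell_K(u,v)\big).$$

Here $\ell_K(u,v)$ is the least weight of a $K$-step walk, and $u$ ranges over the nodes that have such a walk to $v$. The function $H$ has fewer than $|V|$ breakpoints.

The network's error against BF is $H(\frac{k-1}D)-2H(\frac kD)+H(\frac{k+1}D)$. It vanishes unless $H$ has a breakpoint in $(\frac{k-1}D,\frac{k+1}D)$. These intervals are disjoint, so one example excludes fewer than $|V|$ of the networks.

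Each network must be excluded, since its error is $-1/D$ on two nodes with values $(0,k/D)$ joined by a unit edge. There are $\lfloor(D^2-1)/2\rfloor$ such networks. Letting $D$ grow proves the statement for real weights.

**(b)** Use input coordinates $h_0,\dots,h_r$ and set all edge coefficients to one. In the first layer, channel 0 reads $2h_0$, and channel $k\ge1$ reads $2h_0-h_k$. Their gains are 2 and 1, and $0\le z_k\le z_0$ at every node of every graph.

For $A\subseteq\{1,\dots,r\}$, let the single second-layer channel read

$$L_A(z)=\tfrac12z_0-\sum_{k\in A}(z_0-z_k)-\sum_{k\notin A}z_k,$$

and take $\mu=1$. This channel has gain $1-r<0$.

By the loop at $v$, the output is zero unless $L_A(z_v^1)>0$. That inequality requires $z_0>0$ and $(z_1,\dots,z_r)/z_0$ to lie within $\ell_1$ distance less than $1/2$ of the indicator of $A$. So at most one network is nonzero on any example.

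Network $A$ outputs $1/2$ on an isolated node with $h_0=1/2$ and $h_k=\mathbf 1\{k\notin A\}$. The networks are therefore inequivalent. With fewer than $2^r-1$ examples, two of them have all labels zero.

**(c)** Take $c=\mathbf 1$ and $z_v^0=h_v\mathbf 1$. Suppose each channel at time $t$ equals a bit times $\Gamma^t$, with bits independent of the graph. Let a row applied to these bits give an integer $a\le1$. If $a=1$, the new channel is $\Gamma^{t+1}$. If $a\le0$, the loop supplies a nonpositive message, and the new channel is zero. All bits equal one at time zero.

Use a *unit* channel that reads itself and a *pulse* channel with a zero row. For each of the first $r$ primes $\ell$, add a ring of $\ell$ channels. Its first channel reads its last channel minus the pulse, and each other channel reads its predecessor. For $t\ge1$, the last bit of this ring is zero exactly when $\ell$ divides $t$.

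A *flag* channel reads the unit minus the sum of the last channels of all rings. Read out the unit plus the flag. If $L$ is the product of the primes, then $F_K=\Gamma^K$ for $1\le K\le L$, while $F_{L+1}=2\Gamma^{L+1}$. Finally, $L\ge2^r$, and the network has $O(r^3)$ channels. ∎
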